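\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{Order-Independent and Asymptotically Sharp Error Bounds\\ for Gaussian Kronecker Range Finders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
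\maketitle

\begin{abstract}
Several randomized Tucker algorithms sketch each unfolding with a Kronecker product of $q$ small random matrices. We study how many columns these factors need in the worst case, measuring accuracy by the expected squared Frobenius error. If the factors are independent and Gaussian with at least $3k$ columns each, the randomized range finder is at least as accurate as volume sampling of $k$ columns, for every matrix and every $q$. For $k\ge r$, its error is therefore within a factor $1+r/(k+1-r)$ of the best rank-$r$ error. Conversely, no distribution of Kronecker products in which one factor has $s\ge r+2$ columns guarantees a factor below $1+r/(s-r-1)$ in all dimensions. A second upper bound closes the gap asymptotically: the number of columns per factor needed for a factor $1+\varepsilon$ is $(1+o(1))\,r/\varepsilon$ as $\varepsilon\to0$, uniformly in $r$ and $q$. These results cannot be obtained from the standard structural bound, which we show can grow exponentially in $q$. They also fail for random sign factors, for which a term of order $\log q$ in the number of columns is necessary and sufficient.
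\end{abstract}

\section{Introduction}

Randomized algorithms for the Tucker decomposition obtain each factor matrix from a sketch, the product of a tensor unfolding with a random matrix. Minster, Li, and Ballard \cite{MLB} take the random matrix to be a Kronecker product of small factors. Few random numbers are then required, and the sketch becomes a sequence of tensor-times-matrix products that parallelizes well. The numbers of columns of the factors, called \emph{subranks}, control both cost and accuracy.

The analysis in \cite{MLB} treats Hadamard factors preceded by an unstructured diagonal sign matrix. It requires subranks of order $r^2$ for target rank $r$, and its error bound grows with the number of columns of the unfolding. The authors regard this bound as pessimistic, and the Gaussian factors used in their experiments are not covered by it. Analyses based on subspace embeddings do cover Gaussian factors, but they require subranks that grow with the number $q$ of factors. We review the algorithms in \S\ref{sec:background} and these analyses in \S\ref{sec:related}.

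We show that for independent Gaussian factors, the subranks need not depend on $q$ or on the dimensions. The starting point, developed in \S\ref{sec:selection}, is that the range finder depends only on the span of the sketch. An analysis may therefore choose vectors from that span with full knowledge of the input. The span of three Gaussian vectors contains a vector whose law is exactly Gaussian reweighted by any prescribed nonnegative quadratic form. Because this identity is exact, we can apply it once per factor without accumulating any loss.

The resulting error bounds appear in \S\ref{sec:error}. Let $\gamma(r,s)$ be the worst ratio of the expected squared Frobenius error to the best rank-$r$ squared error, over all matrices and all Kronecker products of independent Gaussian factors with subranks at least $s$. We prove that
\begin{equation}\label{eq:summary}
\frac{r}{s-r-1}\;\le\;\gamma(r,s)-1\;\le\;
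\begin{cases}
\dfrac{r}{\lfloor s/3\rfloor+1-r}&\text{if } s\ge 3r,\\[3mm]
\dfrac{(1+\eta)\,r}{s-C_\eta r}&\text{if } s>C_\eta r,
\end{cases}
\end{equation}
where $\eta>0$ is arbitrary and $C_\eta$ depends only on $\eta$. The left side is the classical excess error for a single dense Gaussian matrix with $s$ columns \cite{HMT}. Thus, as $s/r\to\infty$, a Kronecker product of arbitrarily many factors has the same worst-case behavior as one factor. For the Tucker algorithms of \cite{MLB} with Gaussian factors, we obtain a bound that includes the final core truncation and tends to the deterministic HOSVD bound as the subranks grow.

Our lower bounds are in \S\ref{sec:lower}. The left inequality in \eqref{eq:summary} holds for every distribution of the factors as the dimensions grow. We also show that the structural bound used in \cite{MLB} cannot yield \eqref{eq:summary}, and that Kronecker products of independent sign or Hadamard factors need subranks of order at least $\log q$. All of these are worst-case statements. In particular, the sketch has at least $s^q$ columns, and it is the subrank $s$ that is independent of $q$.

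\section{Background}\label{sec:background}

\subsection{Randomized Matrix Algorithms}

Let $X$ be a real matrix with $n=n_1\cdots n_q$ columns, singular values $\sigma_1\ge\sigma_2\ge\cdots$, and singular vectors $u_i,v_i$. We write $\tau_r(X)=\sum_{i>r}\sigma_i^2$, where $r\ge1$. We denote a best rank-$r$ approximation of $Y$ by $[Y]_r$ and the orthogonal projector onto $\range(Y)$ by $P_Y$. A \emph{Kronecker sketch} is a random matrix
\begin{equation}\label{eq:omega}
\Omega=\Phi_1\otimes\cdots\otimes\Phi_q,\qquad \Phi_j\in\R^{n_j\times s_j},
\end{equation}
with $\ell=s_1\cdots s_q$ columns. It is \emph{Gaussian} if all entries of all factors are independent standard normal variables.

The randomized range finder returns $PX$ with $P=P_{X\Omega}$, and the randomized SVD returns $[PX]_r$ \cite{HMT}. The squared error of the latter is
\begin{equation}\label{eq:err}
\err_r(X,\Omega)=\|X-[PX]_r\|_F^2=\|(I-P)X\|_F^2+\tau_r(PX).
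\end{equation}
The matrix $[PX]_r$ is the closest to $X$ among matrices of rank at most $r$ with columns in $\range(P)$. Comparing it with $PX\sum_{i\le r}v_iv_i^\top$ gives
\begin{equation}\label{eq:head}
\err_r(X,\Omega)\le\tau_r(X)+\sum_{i\le r}\|(I-P)Xv_i\|^2 .
\end{equation}
Enlarging $\range(P)$ can only decrease \eqref{eq:err}, so our upper bounds also hold when a QR factorization pads a rank-deficient sketch. Our lower bounds concern $P_{X\Omega}$ itself.

Formally, $\gamma(r,s)$ is the least constant such that $\E\err_r(X,\Omega)\le\gamma(r,s)\,\tau_r(X)$ for all $q$, all dimensions, all $X$, and all Gaussian Kronecker sketches with $\min_j s_j\ge s$.

\subsection{Randomized Tucker Decomposition}

Let $\T X$ be a $d$-way tensor with unfoldings $X_{(j)}$, and let $(r_1,\dots,r_d)$ be the target rank. For each mode $j$, the algorithms of \cite{MLB} apply a Kronecker sketch with $q=d-1$ factors to the mode-$j$ unfolding of a tensor $\T Y_j$, and compute an orthonormal basis $\hat U_j$ of the result. In the variants based on the HOSVD \cite{DDV}, $\T Y_j=\T X$, and factors may be reused in the sketches of different modes. In the variant based on the sequentially truncated HOSVD (STHOSVD) \cite{VVM}, $\T Y_j=\T X\times_1\hat U_1^\top\cdots\times_{j-1}\hat U_{j-1}^\top$, and each mode uses fresh factors. All variants form the core $\hat{\T G}=\T X\times_1\hat U_1^\top\cdots\times_d\hat U_d^\top$ and truncate it to the target rank by deterministic STHOSVD.

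\subsection{Probabilistic Tools}

We use two standard facts. First, let $A\in\R^{a\times b}$ be standard Gaussian with $b\ge a$, and let $\omega$ be a fixed unit vector. Then \cite[\S3.2]{Mui}
\begin{equation}\label{eq:wishart}
\|A^\dagger\omega\|^{-2}\sim\chi^2_{b-a+1},\qquad
\E(AA^\top)^{-1}=\frac{I}{b-a-1}\quad\text{if } b\ge a+2,
\end{equation}
and $\E\tr(AA^\top)^{-1}=\infty$ if $b\le a+1$. Second, a polynomial $\varphi$ of degree at most two in independent standard normal variables and uniform signs is hypercontractive \cite[Chs.~9--11]{OD}:
\begin{equation}\label{eq:hyper}
\|\varphi\|_{L^p}\le(p-1)\|\varphi\|_{L^2}\qquad(p\ge2).
\end{equation}

\section{Related Work}\label{sec:related}

Three lines of earlier work bear on our results: analyses of Kronecker sketches, analyses of other tensor-structured sketches, and volume sampling.

\paragraph{Kronecker Sketches.}
Che, Wei, and Yan \cite{CWY} and Minster, Li, and Ballard \cite{MLB} analyze Fourier and Hadamard factors, with error bounds that depend on the dimensions. Iwen et al.\ \cite{INRZ} study Kronecker products as subspace embeddings. The strongest guarantees we know for low-rank approximation are due to Haselby et al.\ \cite{HINRS}. They use sub-Gaussian factors with subranks proportional to $rd^2/\varepsilon^2$ times a logarithmic term, and note that a lemma of Ahle et al.\ \cite{AKK} saves a factor of $d$. Smith et al.\ \cite{SPG} recently described the choice of subranks as a nontrivial problem and proposed a heuristic for it.

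\paragraph{Other Structured Sketches.}
A Kronecker sketch contains a Khatri--Rao sketch with $\min_j s_j$ columns, so the bounds of \cite{BM,CEMT,SVB} also apply to it. They require subranks exponential in $q$. The analysis of tensor-train sketches in \cite{CDJ} requires a bond dimension linear in $q$. Exponential lower bounds for rank-one queries \cite{MSW} are consistent with our results, since $\ell$ is exponential in $q$.

\paragraph{Volume Sampling.}
Volume sampling \cite{DRVW} chooses a set $I$ of $k$ columns of $X$ with probability proportional to $\det(X_I^\top X_I)$. Guruswami and Sinop \cite{GS} prove that it has approximation factor $(k+1)/(k+1-r)$, and Lemma~\ref{lem:volume} repeats their calculation in the form we need. Choosing columns one at a time through ratios of partial sums is the method of Deshpande and Rademacher \cite{DR}. Reweighting a chi-square variable by its value adds two degrees of freedom, and reweighting a sum of independent nonnegative terms reweights one random term \cite{AGK}. Derezi\'nski, Warmuth, and Hsu \cite{DWH} use a matrix version of the first fact to generate volume-rescaled Gaussian samples. The variance argument in Lemma~\ref{lem:chain} is an adaptive version of the tensorization of maximal correlation \cite{Wit}. To our knowledge, the new steps are to carry out this adaptive sampling inside the range of an oblivious Kronecker sketch, and the selection rule that gives the sharp constant.

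\section{Selecting Vectors from the Sketch}\label{sec:selection}

The constructions in this section are used only in the analysis. They depend on the input matrix and on auxiliary randomness, and the algorithm never performs them.

\subsection{Selection from One Factor}

\begin{definition}\label{def:rule}
An \emph{$(m,\rho)$-rule} is given a nonzero positive semidefinite $N\in\R^{n\times n}$, for any $n$, and a standard Gaussian $\Psi\in\R^{n\times m}$. Using independent auxiliary randomness, it returns $x\in\range(\Psi)$ with $x^\top Nx>0$ almost surely. For every symmetric $R$, the ratio $f=x^\top Rx/x^\top Nx$ must satisfy
\begin{equation}\label{eq:rule}
\E f=\frac{\tr R}{\tr N},\qquad \Var\big(\E[f\mid\Psi]\big)\le\rho\,\Var f .
\end{equation}
\end{definition}

The second condition is automatic when $\rho=1$. By scaling and rotational invariance, it suffices to define a rule for $N=\diag(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n$ and $\sum_ip_i=1$. The eigenbasis and all similar choices are taken to be Borel functions of $N$.

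\begin{lemma}\label{lem:three}
There is a $(3,1)$-rule.
\end{lemma}

\begin{proof}
Choose an index $i$ with probability $p_i$. Let $c=\pm\Psi^\top e_i/\|\Psi^\top e_i\|$ with a uniform sign, and set $x=\Psi c$. Given $i$, the coordinate $x_i$ is a symmetrized $\chi_3$ variable. Its density is $t^2\phi(t)$, where $\phi$ is the standard normal density. The other rows of $\Psi$ are independent of row $i$ and $\|c\|=1$, so the other coordinates of $x$ are independent standard normals, independent of $x_i$. Hence $x$ has density $(x^\top Nx)\prod_j\phi(x_j)$. It follows that $\E f=\E\,g^\top Rg=\tr R$, where $g$ is a standard Gaussian vector.
\end{proof}

The sharp constant needs a rule whose output is almost as weakly correlated with $\Psi$ as a uniformly chosen column would be. We construct one in Appendix~\ref{app:rule}.

\begin{lemma}\label{lem:sharp}
For every $\eta>0$ there is an integer $m$ for which an $(m,(1+\eta)/m)$-rule exists.
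\end{lemma}

\subsection{Selection from Many Factors}

Call $F(x_1,\dots,x_L)$ \emph{multiquadratic} if it is a quadratic form in each vector argument when the others are fixed. Its partial traces are
\[
F_t(x_1,\dots,x_t)=\sum_{i_{t+1},\dots,i_L}F(x_1,\dots,x_t,e_{i_{t+1}},\dots,e_{i_L}),\qquad 0\le t\le L.
\]
Thus $F_{t-1}$ is the trace of $F_t$, viewed as a quadratic form in $x_t$.

\begin{lemma}\label{lem:chain}
Suppose an $(m,\rho)$-rule exists. Let $W\ge0$ be multiquadratic with $W_0>0$, and let $\Psi_1,\dots,\Psi_L$ be independent standard Gaussian matrices with $m$ columns and matching numbers of rows. There are random vectors $x_t\in\range(\Psi_t)$, with $W(x_1,\dots,x_L)>0$ almost surely, such that the following holds. For every multiquadratic $F$ with $|F|$ bounded by a multiple of $W$, the ratio $f=(F/W)(x_1,\dots,x_L)$ satisfies
\[
\E f=F_0/W_0,\qquad \Var\big(\E[f\mid\Psi_1,\dots,\Psi_L]\big)\le\rho\,\Var f .
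\]
\end{lemma}

\begin{proof}
Suppose $x_1,\dots,x_{t-1}$ have been chosen with $W_{t-1}>0$. The quadratic form $W_t(x_1,\dots,x_{t-1},\cdot)$ is positive semidefinite and has trace $W_{t-1}$. Apply the rule to this form and $\Psi_t$ to obtain $x_t$, so that $W_t>0$. By \eqref{eq:rule}, the ratios $F_t/W_t$ form a bounded martingale. This proves the first claim.

For the second claim, run the construction twice with the same matrices $\Psi_t$ and independent auxiliary randomness. Let $f,f'$ be the final ratios and $\Delta_t,\Delta_t'$ the martingale increments. Let $\mathcal F_t$ be generated by the first $t$ steps of both runs. Both sequences are martingale differences for this filtration, so
\[
\Var\big(\E[f\mid\Psi_1,\dots,\Psi_L]\big)=\Cov(f,f')=\sum_t\E[\Delta_t\Delta_t'].
\]
Given $\mathcal F_{t-1}$ and $\Psi_t$, the two increments are independent. Let $\bar\Delta_t$ and $\bar\Delta_t'$ be their conditional means. Since $\Psi_t$ is independent of $\mathcal F_{t-1}$, we may apply \eqref{eq:rule} conditionally to each run, which gives
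\[
\E[\Delta_t\Delta'_t]=\E[\bar\Delta_t\bar\Delta_t']\le\tfrac12\E\bar\Delta_t^2+\tfrac12\E(\bar\Delta_t')^2\le\rho\,\E\Delta_t^2 .
\]
Finally, $\sum_t\E\Delta_t^2=\Var f$.
\end{proof}

We now let $W$ be a squared volume. Write $\lambda_i=\sigma_i^2$ and let $S_k(\lambda)$ be the $k$th elementary symmetric polynomial. Let $\lambda_{-i}$ denote $\lambda$ with its $i$th entry removed.

\begin{lemma}\label{lem:volume}
Let $1\le k\le\rank X$. For $x_{a,j}\in\R^{n_j}$, put $g_a=x_{a,1}\otimes\cdots\otimes x_{a,q}$ and $G=[g_1,\dots,g_k]$. Then $W=\det(G^\top X^\top XG)$ and the entries of $F=W\cdot(I-P_{XG})$ are multiquadratic in the $kq$ vectors $x_{a,j}$, and $W_0>0$. The matrix $\Pi=F_0/W_0$ is the mean of $I-P_{X_I}$ under volume sampling of $k$ columns. For $i\le\rank X$ and $r\le k$,
\begin{equation}\label{eq:pi}
\Pi u_i=\pi_iu_i,\qquad \pi_i=\frac{S_k(\lambda_{-i})}{S_k(\lambda)},\qquad
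\lambda_i\pi_i\le\frac{\tau_r(X)}{k+1-r}.
\end{equation}
\end{lemma}

\begin{proof}
In terms of exterior products,
\[
W=\|Xg_1\wedge\cdots\wedge Xg_k\|^2,\qquad u^\top Fu=\|Xg_1\wedge\cdots\wedge Xg_k\wedge u\|^2 .
\]
These are quadratic forms in each $g_a$, and hence in each $x_{a,j}$. In the total trace, each $g_a$ runs through the standard basis of $\R^n$. This identifies $\Pi$ with the mean under volume sampling.

A trace may be computed in any orthonormal basis. Using a basis of right singular vectors gives
\[
W_0=k!\,S_k(\lambda),\qquad F_0=k!\sum_{|J|=k}\Big(\prod_{j\in J}\lambda_j\Big)\Big(I-\sum_{j\in J}u_ju_j^\top\Big),
\]
which yields the formula for $\pi_i$. Clearly $\lambda_iS_k(\lambda_{-i})\le S_{k+1}(\lambda)$. Every set of $k+1$ indices contains at least $k+1-r$ indices larger than $r$, so $(k+1-r)S_{k+1}(\lambda)\le\tau_r(X)S_k(\lambda)$.
\end{proof}

\section{Error Analysis}\label{sec:error}

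\subsection{Matrix Bound}

Any selection rule now gives an error bound in which $q$ does not appear.

\begin{lemma}\label{lem:transfer}
Suppose an $(m,\rho)$-rule exists, and let $\Omega$ be a Gaussian Kronecker sketch with all subranks at least $km$. If $\rank X\le k$, then $P_{X\Omega}X=X$ almost surely. Otherwise $\E(I-P_{X\Omega})\preceq\Pi$. In both cases, for $r\le k$,
\begin{equation}\label{eq:transfer}
\E\err_r(X,\Omega)\le\Big(1+\frac{\rho\,r}{k+1-r}\Big)\tau_r(X).
\end{equation}
\end{lemma}

\begin{proof}
Take $k$ disjoint blocks of $m$ columns from each $\Phi_j$, one for each vector $x_{a,j}$. Apply Lemma~\ref{lem:chain} with the function $W$ of Lemma~\ref{lem:volume}. The resulting $G$ satisfies $\range(G)\subseteq\range(\Omega)$, $\rank(XG)=k$, and $\E(I-P_{XG})=\Pi$. This proves the second claim. If $0<\rank X\le k$, the same construction with $k$ replaced by $\rank X$ proves the first claim, and then $\err_r=\tau_r$.

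It remains to prove \eqref{eq:transfer} when $\rank X>k$. For $t\ge\sigma_1^2$, let $\tilde X$ be $X$ with its first $r$ singular values replaced by $\sqrt t$. Then $\tau_r(\tilde X)=\tau_r(X)$, and $X=\Gamma\tilde X$ with $\|\Gamma\|_2\le1$. Construct $G$ for $\tilde X$, and for $i\le r$ put
\[
y_i=(I-P_{\tilde XG})\tilde Xv_i,\qquad \bar y_i=\E[y_i\mid\Phi_1,\dots,\Phi_q],\qquad b=\frac{\tau_r(X)}{k+1-r}.
\]
The vector $\tilde Xv_i-y_i$ lies in $\range(\tilde X\Omega)$, a subspace determined by the factors. Hence $\tilde Xv_i-\bar y_i$ lies in it too. Multiplying by $\Gamma$ shows that $\|(I-P_{X\Omega})Xv_i\|\le\|\bar y_i\|$.

By \eqref{eq:pi} applied to $\tilde X$, we have $\E\|y_i\|^2=t\pi_i\le b$ and $\|\E y_i\|^2=t\pi_i^2\le b^2/t$. Applying Lemma~\ref{lem:chain} to each coordinate of $y_i$ gives
\[
\E\|\bar y_i\|^2\le\|\E y_i\|^2+\rho\,\E\|y_i\|^2\le b^2/t+\rho b .
\]
Letting $t\to\infty$ gives $\E\|(I-P_{X\Omega})Xv_i\|^2\le\rho b$, and \eqref{eq:head} completes the proof.
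\end{proof}

\begin{theorem}\label{thm:volume}
Let $\Omega$ be a Gaussian Kronecker sketch with any number of factors and all subranks at least $3k$. For every $X$ and every $r\le k$,
\[
\E\err_r(X,\Omega)\le\Big(1+\frac{r}{k+1-r}\Big)\tau_r(X).
\]
If $\rank X\le k$, then $P_{X\Omega}X=X$ almost surely. Otherwise,
\[
\E\|X-P_{X\Omega}X\|_F^2\le(k+1)\frac{S_{k+1}(\lambda)}{S_k(\lambda)},
\]
which is the expected squared error of volume sampling of $k$ columns.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:three} and~\ref{lem:transfer}, and note that $\tr(X^\top\Pi X)=\sum_i\lambda_i\pi_i=(k+1)S_{k+1}/S_k$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. If $\Omega$ is a Gaussian Kronecker sketch with any number of factors and all subranks at least $s>C_\eta r$, then for every $X$,
\[
\E\err_r(X,\Omega)\le\Big(1+\frac{(1+\eta)\,r}{s-C_\eta r}\Big)\tau_r(X).
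\]
\end{theorem}

\begin{proof}
Let $C_\eta$ be the integer $m$ of Lemma~\ref{lem:sharp}, and let $k=\lfloor s/m\rfloor\ge r$. Then $m(k+1-r)>s-mr$, and \eqref{eq:transfer} gives the result.
\end{proof}

At the price of an additive $\log q$ in the subranks, a simpler selection gives a high-probability bound that also covers random signs. The proof is in Appendix~\ref{app:signs}. We have not optimized the constant.

\begin{theorem}\label{thm:signs}
Suppose the entries of the factors are independent, and are all uniform signs or all standard normal. Let $r\le k$ and $0<\delta<1$. If all subranks are at least $648\max\{k,4\ln(q/\delta)\}$, then for every $X$, with probability at least $1-\delta$,
\[
\err_r(X,\Omega)\le\Big(1+\frac{r}{k+1-r}\Big)\tau_r(X).
\]
\end{theorem}

\subsection{Tensor Bound}

Our matrix bounds already include truncation to rank $r$. As a result, the truncation of the core contributes no separate term to the tensor bound.

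\begin{theorem}\label{thm:tucker}
Let $\T T$ be the rank-$(r_1,\dots,r_d)$ output of any of the algorithms in \S2.2, run with Gaussian Kronecker sketches. Suppose the sketch for mode $j$ has all subranks at least $s^{(j)}\ge3r_j$. Then
\[
\E\|\T X-\T T\|^2\le\sum_{j=1}^d\gamma(r_j,s^{(j)})\,\tau_{r_j}(X_{(j)}),
\]
where $\gamma$ satisfies \eqref{eq:summary}.
\end{theorem}

\begin{proof}
Let $P_j=\hat U_j\hat U_j^\top$ and $\hat{\T T}=\T X\times_1P_1\cdots\times_dP_d$. Let $Y_j$ be the mode-$j$ unfolding of $\T Y_j$ and $\Omega_j$ its sketch. The tensors $\T X-\hat{\T T}$ and $\hat{\T T}-\T T$ are orthogonal. By \cite[Theorems 5.1 and 6.5]{VVM},
\[
\|\T X-\hat{\T T}\|^2\le\sum_j\|(I-P_j)Y_j\|_F^2,\qquad
\|\hat{\T T}-\T T\|^2\le\sum_j\tau_{r_j}(\hat G_{(j)}).
\]
The unfolding $\hat G_{(j)}$ equals $\hat U_j^\top Y_j$ times a matrix with orthonormal columns, so $\tau_{r_j}(\hat G_{(j)})\le\tau_{r_j}(P_jY_j)$. Adding the two bounds and using \eqref{eq:err} gives
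\[
\|\T X-\T T\|^2\le\sum_j\err_{r_j}(Y_j,\Omega_j).
\]
In every variant, $\Omega_j$ is a Gaussian Kronecker sketch conditionally on $Y_j$, and $\tau_{r_j}(Y_j)\le\tau_{r_j}(X_{(j)})$. Taking expectations finishes the proof. No independence between the sketches of different modes is needed in the HOSVD variants.
\end{proof}

\subsection{Comparison with Previous Work}

The matrix bound in \cite[\S5.1]{MLB} concerns $D(H_1\otimes\cdots\otimes H_q)$, where the $H_j$ are subsampled Hadamard matrices and $D$ contains $n$ independent signs. It needs subranks of order $r^2$ and has squared error factor $1+\alpha n/\ell$ with $\alpha>1$. Theorem~\ref{thm:volume} concerns a true Kronecker product and gives the factor $2$ with subranks $6r-3$. The tensor bound in \cite[\S5.2]{MLB} adds a second term for the core truncation. Theorem~\ref{thm:tucker} has no such term and tends to the deterministic bound $\sum_j\tau_{r_j}(X_{(j)})$.

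Compared with \cite{HINRS}, we remove all dependence of the subranks on the order and the dimensions, and we replace $\varepsilon^{-2}$ by $\varepsilon^{-1}$. Their algorithm computes rank-$r$ factors from the sketch alone and can run in one pass. The algorithms considered here use a second pass to form the core.

\section{Lower Bounds}\label{sec:lower}

\subsection{Arbitrary Distributions}

A matrix can be arranged so that only one factor acts on it. This reduces the lower bound to the dense case, where sending the leading singular values to infinity is a standard device \cite{WC}. We allow a diagonal matrix so as to cover the sketch analyzed in \cite{MLB}.

\begin{theorem}\label{thm:lower}
Let $\Omega=D(\Phi_1\otimes\cdots\otimes\Phi_q)$, where the diagonal matrix $D$ and the factors have any joint distribution. Fix $j$, put $s=s_j$, and assume $n_j>\max\{r,s\}$. If $s\ge r+2$, then
\[
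\sup_{X:\,\tau_r(X)>0}\frac{\E\|X-P_{X\Omega}X\|_F^2}{\tau_r(X)}\ge\frac{n_j-s}{n_j-r}\Big(1+\frac{r}{s-r-1}\Big).
\]
If $s\le r+1$, the supremum is infinite.
\end{theorem}

\begin{proof}
Take $j=1$. Let $X=\Sigma O\otimes e_1^\top\otimes\cdots\otimes e_1^\top$, where $\Sigma=\diag(\sqrt t\,I_r,I_{n_1-r})$ with $t\ge1$, and $O$ is an independent Haar orthogonal matrix. Then $\tau_r(X)=n_1-r$. Moreover, $\range(X\Omega)\subseteq\range(\Sigma OD_1\Phi_1)$ for a principal submatrix $D_1$ of $D$. Hence $\range(X\Omega)\subseteq\Sigma\mathcal W$ for a uniformly distributed $s$-dimensional subspace $\mathcal W$.

Write $\mathcal W^\perp=\range(Z)$ with $Z\in\R^{n_1\times(n_1-s)}$ standard Gaussian. Let $Z_1$ contain its first $r$ rows and $Z_2$ the rest. Since $(\Sigma\mathcal W)^\perp=\range(\Sigma^{-1}Z)$, the squared error is at least
\[
\|P_{\Sigma^{-1}Z}\Sigma\|_F^2=\tr\Big[\big(t^{-1}Z_1^\top Z_1+Z_2^\top Z_2\big)^{-1}\big(Z_1^\top Z_1+Z_2^\top Z_2\big)\Big].
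\]
This quantity increases with $t$. If $s<r$, then $Z_2^\top Z_2$ is singular and the limit is infinite. If $s\ge r$, monotone convergence shows that its expectation tends to $n_1-s+r\,\E\tr(Z_2^\top Z_2)^{-1}$, which \eqref{eq:wishart} evaluates. The supremum over fixed $O$ is at least the average.
\end{proof}

\begin{corollary}\label{cor:optimal}
For $\varepsilon>0$, let $s^*(r,\varepsilon)$ be the least $s$ with $\gamma(r,s)\le1+\varepsilon$, and put $k=\lceil r/\varepsilon\rceil+r-1$. Then $k+2\le s^*\le3k$, and $s^*=(1+o(1))\,r/\varepsilon$ as $\varepsilon\to0$, uniformly in $r$. Moreover, $\gamma(1,2)=\infty$ and $\gamma(1,3)=2$.
\end{corollary}

\begin{proof}
Let $n_j\to\infty$ in Theorem~\ref{thm:lower}, and compare with Theorems~\ref{thm:volume} and~\ref{thm:sharp}.
\end{proof}

\begin{remark}
The flop savings in \cite{MLB} come from subranks near $r^{1/(d-1)}$. For $d\ge3$ and large $r$, these admit no worst-case relative-error guarantee. For example, the tensor $\sum_{i\le r}e_i\otimes e_i\otimes e_1\otimes\cdots\otimes e_1$ has multilinear rank $(r,r,1,\dots,1)$. If mode 2 is sketched with subrank $s$, the range of the mode-1 sketch captures at most a fraction $s/r$ of its squared norm. The accuracy observed with small subranks must therefore rely on properties of the data.
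\end{remark}

\subsection{The Structural Bound}

Partition the SVD of $X$ after $r$ terms, with right singular vectors $V_1,V_2$ and trailing singular values $\Sigma_2$. The analysis in \cite{MLB} starts from \cite[Theorem 9.1]{HMT}: if $V_1^\top\Omega$ has full row rank, then
\[
\|X-P_{X\Omega}X\|_F^2\le\tau_r(X)+\|\Sigma_2V_2^\top\Omega\,(V_1^\top\Omega)^\dagger\|_F^2 .
\]
No estimate of the last term can give a bound independent of $q$.

\begin{proposition}\label{prop:structural}
Fix $s\ge6$ and $r=1$, and let $\mu=\E\chi_s/\sqrt s<1$. For each $q$ there is a rank-two matrix $X$ with $\tau_1(X)=1$ such that the Gaussian Kronecker sketch with $q$ factors of subrank $s$ satisfies
\[
\|\Sigma_2V_2^\top\Omega\,(V_1^\top\Omega)^\dagger\|_F^2\ge\tfrac12\,\mu^{-q}
\]
with probability tending to one as $q\to\infty$. Yet $P_{X\Omega}X=X$ almost surely.
\end{proposition}

\begin{proof}
Let $\theta=\mu^{q/2}$, $a=e_0^{\otimes q}$, and $b=M^{-1/2}\sum_{i=1}^Me_i^{\otimes q}$, where $e_0,\dots,e_M$ is the standard basis of $\R^{M+1}$. Let $X$ have singular values $2,1$ and right singular vectors
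\[
v_1=\sqrt{1-\theta^2}\,a+\theta b,\qquad v_2=-\theta a+\sqrt{1-\theta^2}\,b .
\]
The vector $\beta=\Omega^\top b$ is a normalized sum of $M$ independent, identically distributed, centered isotropic vectors in $\R^\ell$. By the central limit theorem, we can choose $M=M(q)$ so that $\|\beta\|\ge\sqrt\ell/2$ with probability tending to one. On the other hand, $\E\|\Omega^\top a\|=\theta^2\sqrt\ell$, so $\|\Omega^\top a\|/(\theta\|\beta\|)\to0$ in probability. Thus both $\theta^{-1}\Omega^\top v_1$ and $\Omega^\top v_2$ equal $\beta+o(\|\beta\|)$ in probability. The term in question is
\[
\frac{\langle\Omega^\top v_2,\Omega^\top v_1\rangle^2}{\|\Omega^\top v_1\|^4}=(1+o(1))\,\theta^{-2}.
\]
The last claim is Theorem~\ref{thm:volume} with $k=2$.
\end{proof}

The proof also shows that $\ell^{-1/2}\Omega^\top$ shrinks the fixed unit vector $a$ exponentially. Theorem~\ref{thm:volume} therefore holds in a regime where the sketch is not a subspace embedding with any fixed distortion.

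\subsection{Sign and Hadamard Factors}

Gaussian and subsampled randomized Hadamard (SRHT) factors perform similarly in the experiments of \cite{MLB}. In the worst case they differ, and the logarithm in Theorem~\ref{thm:signs} cannot be removed for signs.

\begin{proposition}\label{prop:signs}
Suppose the factors are independent and have $s\le\min_jn_j/4$ columns each. Suppose each factor either has independent uniform sign entries or is an SRHT matrix with its own diagonal. Then there is a rank-one $X$ with $X\Omega=0$ with probability at least $1-\exp(-q4^{-s})$. Any relative-error guarantee with failure probability $\delta\le1/2$ therefore requires $s\ge\log_4(q/(2\delta))$.
\end{proposition}

\begin{proof}
Let $a=e_1+e_2$ and $X=a^\top\otimes\cdots\otimes a^\top$. A sign factor satisfies $a^\top\Phi_j=0$ with probability $2^{-s}$. For any diagonal signs, exactly half of the columns of a signed Hadamard matrix are orthogonal to $a$. So an SRHT factor satisfies $a^\top\Phi_j=0$ with probability at least $\prod_{i=0}^{s-1}\frac{n_j/2-i}{n_j-i}\ge4^{-s}$. One such factor makes $X\Omega$ vanish. The last claim follows from $-\ln(1-\delta)\le2\delta$.
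\end{proof}

\section{Conclusions and Future Work}

For Gaussian Kronecker sketches, the subrank needed for a worst-case expected error guarantee does not depend on the number of factors or on the dimensions. We have determined it within a factor of three for every accuracy, and asymptotically exactly as the excess error tends to zero. No other distribution of Kronecker products improves the leading term.

Two gaps remain. We have no order-independent bound for $r+2\le s<3r$, and we do not know whether $\gamma(r,s)$ equals the dense value $1+r/(s-r-1)$ exactly, except when $(r,s)=(1,3)$. The constant $C_\eta$ in Theorem~\ref{thm:sharp} is also not explicit. On the algorithmic side, our proof of Theorem~\ref{thm:volume} uses only $k$ rank-one vectors from a space of dimension up to $\ell$. Finding such vectors cheaply during the tensor-times-matrix products would reduce the size of the intermediate core.

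\appendix

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:rule}

Fix an integer $h\ge13$ with $2/h<\eta$. Throughout, $C$ denotes constants depending only on $h$, and $m$ is large in terms of $h$. We may assume $n\ge2h$. Otherwise, pad $N$ and $R$ with zeros, give $\Psi$ auxiliary Gaussian rows, and discard the added coordinates of $x$. Averaging over the added rows only decreases the variance of the conditional mean.

The proof has four steps. We define a target law, realize it in $\range(\Psi)$, prove the variance bound for a slightly idealized selection, and compare the two selections.

\paragraph{The Target Law.}
Let $g\in\R^n$ be standard Gaussian, let $\epsilon_1,\dots,\epsilon_h$ be independent uniform signs, and put $H=\{1,\dots,h\}$. Define
\[
z_i=\epsilon_i\|g_H\|/\sqrt h\quad(i\in H),\qquad z_i=g_i\quad(i\notin H).
\]
Then $\E zz^\top=I$. Also $Q:=z^\top Nz=\sum_i\tilde p_ig_i^2$, where $\tilde p$ is $p$ with its first $h$ entries replaced by their average. We have $0\le\tilde p_i\le1/h$ and $\sum_i\tilde p_i=1$, so $h\tilde p$ is a convex combination of indicator vectors of sets of size $h$. Hence there are probabilities $\theta_B$ with
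\begin{equation}\label{eq:Q}
Q=\sum_{|B|=h}\theta_B\,\|g_B\|^2/h .
\end{equation}

Let $\nu$ be the law of $z$ after reweighting the underlying probability measure by $Q$, and let $\nu_B$ be its law after reweighting by $\|g_B\|^2/h$. Then $\nu=\sum_B\theta_B\nu_B$. Since $Q>0$ almost surely, $\E_\nu f=\E z^\top Rz=\tr R$. So any $x$ with law $\nu$ satisfies the first condition in \eqref{eq:rule}.

For each $B$, fix a set $J\supseteq H\cup B$ of size $2h$, and write $z=(w,y)$ with $w=z_J$. Under $\nu_B$ the following hold.
\begin{enumerate}
\item[(a)] The vector $y$ is standard Gaussian and independent of $w$.
\item[(b)] We have $\|w\|^2\sim\chi^2_{2h+2}$, independently of $\omega=w/\|w\|$. Indeed, $\|w\|=\|g_J\|$, the map $g_J\mapsto w$ is positively homogeneous, and the weight is homogeneous of degree two.
\item[(c)] We have $\E ww^\top\preceq(1+2/h)I$. This matrix is diagonal by sign symmetry, and $\E[g_i^2\|g_B\|^2/h]\le1+2/h$ for every $i$.
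\end{enumerate}

\paragraph{The Selection.}
Draw $B$ with probability $\theta_B$ and then $\omega$ from its law under $\nu_B$, independently of $\Psi$. Let $A$ consist of the rows of $\Psi$ in $J$, and let $\Psi'$ consist of the other rows. By \eqref{eq:wishart}, $\kappa=\|A^\dagger\omega\|^{-2}$ has law $\chi^2_{m-2h+1}$ and is independent of $(B,\omega)$.

We need a radius $\xi\sim\chi_{2h+2}$ that always satisfies $\xi^2\le\kappa$ but is almost independent of $\kappa$. Let $\xi_0^2$ be $\kappa$ times an independent $\mathrm{Beta}\big(h+1,\frac{m-4h-1}{2}\big)$ variable. Then $\xi_0\sim\chi_{2h+2}$ and $\xi_0^2\le\kappa$. By the chi-square tail bounds, the event $\mathcal A=\{\xi_0^2\le m/2\le\kappa\}$ fails with probability $\delta\le Ce^{-m/C}$.

The law of $\xi_0$ given $\mathcal A$ is within total variation distance $\delta$ of $\chi_{2h+2}$. We can therefore draw a pair $(\xi_1,\xi_*)$ with these two respective laws, independently of everything else, such that $\Pr(\xi_1\ne\xi_*)\le\delta$. Set $\xi=\xi_1$ on $\mathcal A$ and $\xi=\xi_0$ otherwise. Then $\xi$ is independent of $(B,\omega)$, and
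\[
\xi\sim\chi_{2h+2},\qquad \xi^2\le\kappa,\qquad \Pr(\xi\ne\xi_*)\le2\delta .
\]

Let $u$ be a uniform unit vector in $\ker A$. For $w\in\R^J$, define
\[
a(w)=A^\dagger w\;\mathbf 1\{\|A^\dagger w\|\le1\},\qquad
c(w)=a(w)+\sqrt{1-\|a(w)\|^2}\;u,\qquad
x(w)=\big(w,\ \Psi'c(w)\big).
\]
The rule returns $x=x(\xi\omega)$. Since $\xi^2\le\kappa$, we have $Ac(\xi\omega)=\xi\omega$, so $x=\Psi c(\xi\omega)\in\range(\Psi)$. The idealized selection is $x_*=x(\xi_*\omega)$. In both cases $c$ is a unit vector and $(w,c)$ is independent of $\Psi'$, given $B$. By (a) and (b), both $x$ and $x_*$ have law $\nu_B$ given $B$, and thus law $\nu$.

\paragraph{Variance for the Idealized Selection.}
Fix $B$, and let $f\in L^2(\nu_B)$ be any function with mean zero. Expand it as $f(w,y)=\sum_\alpha f_\alpha(w)H_\alpha(y)$ in orthonormal Hermite polynomials. Take two copies of $x_*$ that share $\Psi$ and are otherwise independent, and mark the variables of the second copy with primes. The vectors $w$ and $w'$ are independent of each other and of $\Psi$.

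Given $A,w,w',u,u'$, the vectors $y$ and $y'$ are standard Gaussian with coordinatewise correlation $\langle c,c'\rangle$. The Hermite covariance identity gives
\begin{equation}\label{eq:hermite}
\Var\big(\E[f(x_*)\mid\Psi]\big)=\sum_\alpha\E\big[f_\alpha(w)f_\alpha(w')K_{|\alpha|}(w,w')\big],\qquad
K_p=\E\big[\langle c,c'\rangle^p\mid w,w'\big].
\end{equation}
The term $\alpha=0$ vanishes. By \eqref{eq:wishart}, $\E[\|A^\dagger w\|^4\mid w]\le C\|w\|^4/m^2$. Given $A$, the inner product $\langle u,u'\rangle$ has mean zero and second moment $1/(m-2h)$. Hence, for $p\ge2$,
\[
|K_p|\le K_2\le\frac1{m-2h}+\frac{C\|w\|^2\|w'\|^2}{m^2}.
\]

For $p=1$, we have $K_1=\E[\langle a(w),a(w')\rangle\mid w,w']$. Removing the indicators changes this inner product by at most $\|A^\dagger w\|^4+\|A^\dagger w'\|^4$. So \eqref{eq:wishart} gives
\[
\Big|K_1-\frac{\langle w,w'\rangle}{m-2h-1}\Big|\le\frac{C(\|w\|^4+\|w'\|^4)}{m^2}.
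\]
By (c),
\[
\E\big[f_\alpha(w)f_\alpha(w')\langle w,w'\rangle\big]=\|\E f_\alpha(w)w\|^2\le(1+2/h)\,\E f_\alpha^2 .
\]
By (b) and the Cauchy--Schwarz inequality, each term of \eqref{eq:hermite} is therefore at most $\rho_*\E f_\alpha^2$, where
\[
\rho_*=\frac{1+2/h}{m}+\frac{C}{m^2}.
\]
Summing over $\alpha$ bounds \eqref{eq:hermite} by $\rho_*\Var_{\nu_B}f$.

Now let $B$ be random. It is independent of $\Psi$, and the variance is convex. For every $f\in L^2(\nu)$ we obtain
\begin{equation}\label{eq:ideal}
\Var\big(\E[f(x_*)\mid\Psi]\big)\le\rho_*\sum_B\theta_B\Var_{\nu_B}f\le\rho_*\Var_\nu f .
\end{equation}

\paragraph{Comparison of the Two Selections.}
Let $f(z)=\varphi/Q$ with $\varphi=z^\top Rz$. Replacing $R$ by $R-(\tr R)N$, we may assume $\E_\nu f=0$. We claim that $\|f\|_{L^4(\nu)}\le C\|f\|_{L^2(\nu)}$.

Under the unweighted law, write $\varphi=\sum_{j=0}^2b_j(\|g_H\|)\,\psi_j$. Here $b_0,b_1,b_2$ are the orthonormal polynomials of the $\chi_h$ law, and the $\psi_j$ are polynomials of degree at most two in $(\epsilon,g_{H^c})$. Independence and \eqref{eq:hyper} give
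\[
\|\varphi\|_{L^8}\le C\sum_j\|\psi_j\|_{L^2}\le C\|\varphi\|_{L^2}.
\]
Since $\|\varphi\|_{L^2}\le\|\varphi\|_{L^1}^{3/7}\|\varphi\|_{L^8}^{4/7}$, it follows that $\|\varphi\|_{L^8}\le C\|\varphi\|_{L^1}$. By \eqref{eq:Q} and convexity, $\E Q^{-6}\le\E(\chi_h^2/h)^{-6}$, which is finite because $h\ge13$. Therefore
\[
\E_\nu f^4=\E[\varphi^4Q^{-3}]\le\|\varphi\|_{L^8}^4\,(\E Q^{-6})^{1/2}\le C(\E|\varphi|)^4=C(\E_\nu|f|)^4,
\]
which proves the claim.

Both $x$ and $x_*$ have law $\nu$, and they differ with probability at most $2\delta$. H\"older's inequality now gives $\|f(x)-f(x_*)\|_{L^2}\le C\delta^{1/4}\|f\|_{L^2(\nu)}$. Conditional expectation is a contraction on $L^2$, so \eqref{eq:ideal} yields
\[
\Var\big(\E[f(x)\mid\Psi]\big)\le\big(\sqrt{\rho_*}+C\delta^{1/4}\big)^2\Var_\nu f .
\]
The coefficient does not depend on $n$, $N$, or $R$. Multiplied by $m$, it tends to $1+2/h<1+\eta$ as $m\to\infty$. Any sufficiently large $m$ therefore works. \qed

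\section{Proof of Theorem~\ref{thm:signs}}\label{app:signs}

Let $R,N$ be positive semidefinite with $N\ne0$, and let $x$ have independent sign or standard normal entries. Call $x$ \emph{acceptable} if
\[
x^\top Nx>0\qquad\text{and}\qquad\frac{x^\top Rx}{x^\top Nx}\le\frac{\tr R}{\tr N}.
\]
We first show that this has probability at least $1/324$, by a fourth-moment argument as in \cite{HLNZ}.

The variable $Y=x^\top Rx-(\tr R/\tr N)\,x^\top Nx$ has mean zero. If $Y=0$ almost surely, it suffices to note that $\Pr(x^\top Nx>0)\ge1/2$. Otherwise, \eqref{eq:hyper} and H\"older's inequality give
\[
(\E|Y|)^2\ge\frac{(\E Y^2)^3}{\E Y^4}\ge\frac{\E Y^2}{81}.
\]
Also $\frac12\E|Y|=\E[|Y|\mathbf 1\{Y<0\}]\le(\E Y^2\cdot\Pr(Y<0))^{1/2}$. Thus $\Pr(Y<0)\ge1/324$, and $Y<0$ implies that $x$ is acceptable.

Suppose $\rank X>k$. Take $W$ from Lemma~\ref{lem:volume} and let
\[
F=W\sum_{i\le r}\|(I-P_{XG})Xv_i\|^2 .
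\]
By \eqref{eq:pi}, $F_0/W_0\le r\,\tau_r(X)/(k+1-r)$. Process the factors in order. To choose each of $x_{1,j},\dots,x_{k,j}$, examine fresh columns of $\Phi_j$ until one is acceptable for the current quadratic forms $F_t$ and $W_t$. If no factor runs out of columns, then $W_t$ stays positive and $F_t/W_t$ never increases. The stated error bound then follows from \eqref{eq:head}. If $0<\rank X\le k$, use the same procedure with $k$ replaced by $\rank X$ and $F=0$, which gives $P_{X\Omega}X=X$.

Each examined column is accepted with conditional probability at least $1/324$. Factor $j$ therefore runs out of columns with probability at most
\[
\Pr\big(\mathrm{Binomial}(s_j,1/324)<k\big)\le e^{-s_j/2592}\le\delta/q,
\]
by the Chernoff bound and $s_j\ge648k$. A union bound over the factors completes the proof. \qed

\end{document}
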